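# Hidreg: The cost of learning expression models with hidden regulators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The activity of a regulator often cannot be read from expression data. We study networks in which each of $n$ discretized genes responds, through arbitrary stochastic logic, to at most $d$ of $k$ hidden regulators with boundedly many states. The wiring, the logic and the joint distribution of the regulators are all unknown. We give a greedy algorithm that, from samples of any distribution, learns a model whose log-loss per gene is within $\varepsilon$ of the best such network, provided $n$ is large enough relative to $k$. For fixed $d\ge2$, $\varepsilon$ and $\delta>0$, and large $n\ge k^{d/2+\delta}$, it uses polynomial time and $O(\log n)$ samples. For $d\ge3$ and $n=k^{d/2-\delta}$ with $\delta<d/2-1$, it uses time $\exp(k^{2\delta/(d-2)+o(1)})$. We prove statistical query lower bounds that match these running times up to constant and polylogarithmic factors in the exponent, respectively. For binary genes we extend both bounds to arbitrary finite families of hidden inputs, with a quadratic gap in accuracy. The learned model is predictive and does not recover the wiring.

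**Keywords:** gene regulation; hidden variables; density estimation; statistical queries.

## INTRODUCTION

Pe'er *et al.* (2002) showed that a few dozen regulators, with at most three assigned to each gene, predict much of a yeast expression array. Their Minreg algorithm selects these regulators from measured transcripts, and they evaluate it by log-loss on unseen arrays. They also point out two obstacles. Greedy selection overlooks regulators that are informative only in combination. Moreover, a regulator controlled after transcription, such as Tor1, is absent from the data altogether. Their paper closes by asking for methods that handle such hidden regulators.

Here we face both obstacles together. Suppose that some $k$ unmeasured quantities, acting in combinations of at most $d$, would explain the data well. Can we efficiently learn a model that predicts as well, without being told anything about them? Existing guarantees for related latent models restrict the logic or the wiring (Arora *et al.*, 2017; Bresler and Buhai, 2020; Kivva *et al.*, 2021), or take time at least exponential in $k$.

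We show that no such restriction is needed when genes sufficiently outnumber regulators. Our algorithm, Hidreg, predicts each gene from the genes that precede it in an arbitrary order. Whenever a product of a few prediction errors has nonzero mean, it uses the earlier errors to correct the last gene in the product. Once few such corrections remain, the errors resemble signs with limited independence. We prove that such signs cannot correlate with any small set of hidden regulators.

For fixed accuracy and alphabet, this gives a polynomial algorithm when $n\ge k^{d/2+\delta}$. We then show that the exponent $d/2$ is optimal for statistical query algorithms, and determine their cost on both sides of it. At the indegree used by Minreg, the transition occurs at $k^{3/2}$ genes. Finally, for binary genes, we identify one parameter that governs the statistical query cost for any finite family of hidden inputs.

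## HIDDEN REGULATION MODEL

### Local predictions

An *array* is a sample $X=(X_1,\dots,X_n)\in[q]^n$ from an unknown distribution $P$, where $q\ge2$. Logarithms are natural. A prediction for one gene is a vector $\theta\in\mathbb R^q$, which gives level $a$ the probability $p(\theta)_a\propto\exp(\theta_a)$. Its loss and its *residual* at the observed level $a$ are

$$\mathrm{loss}(\theta,a)=-\log p(\theta)_a,\qquad r=\mathbf 1_a-p(\theta)\in[-1,1]^q .$$

The gradient of the loss is $-r$. Its second derivative in a direction $v$ is the variance of $v$ under $p(\theta)$. Hence

$$0\le \mathrm{loss}(\theta+v,a)-\mathrm{loss}(\theta,a)+\langle r,v\rangle\le\tfrac12\|v\|_\infty^2. \tag{1}$$

### Global structure

A *$(k,d)$-network* is a distribution

$$Q(x)=\sum_{z\in[q]^k}Q_0(z)\prod_{i=1}^nQ_i(x_i\mid z_{S_i}),\qquad S_i\subseteq[k],\quad |S_i|\le d.$$

The tables $Q_i$ are arbitrary, so pure synergy such as parity is allowed. The distribution $Q_0$ is also arbitrary, so the regulators may depend on one another in any way.

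We compete with these networks using *sequential models*

$$\widehat Q(x)=\prod_i p\big(\theta_i(x_1,\dots,x_{i-1})\big)_{x_i}.$$

Given the functions $\theta_i$, such a model can be evaluated and sampled gene by gene. We write $r_i$ for the residual of gene $i$, and put

$$\mathcal L_i=\mathbb E\,\mathrm{loss}(\theta_i,X_i),\qquad \mathcal L(\widehat Q)=\frac1n\mathbb E[-\log\widehat Q(X)]=\frac1n\sum_i\mathcal L_i .$$

### Formal problem definition

**PROBLEM 1. Hidden Regulator Learning.** *Given $k,d,\varepsilon$ and independent arrays from an arbitrary $P$, output with probability at least $2/3$ a distribution $\widehat Q$ such that*

$$\mathrm{KL}(P\|\widehat Q)\le \mathrm{KL}(P\|Q)+\varepsilon n\quad\text{for every }(k,d)\text{-network }Q. \tag{2}$$

Running times count real arithmetic operations, including exponentials. For lower bounds we use *statistical query* (SQ) algorithms (Kearns, 1998). These access $P$ only by asking for means of $[-1,1]$-valued functions, and must succeed for all answers accurate to a tolerance $\tau$. Their computation is otherwise unlimited. The *cost* of an SQ algorithm is its number of queries divided by $\tau^2$.

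## LEARNING ALGORITHM

### Greedy algorithm

Hidreg has parameters $\ell\ge1$ and $\beta,\varepsilon\in(0,1)$. Put

$$B=\frac{3+\log q}{\beta},\qquad \lambda=\frac{\varepsilon}{4B^2},\qquad T=\Big\lceil\frac{8B^2\log q}{\varepsilon^3}\Big\rceil+1.$$

A *candidate* for gene $i$ is a function

$$\psi=\pm B\,\mathbf 1_a\prod_{j\in U}r_j(a_j),\qquad U\subseteq[i-1],\quad |U|<\ell,\quad a,a_j\in[q],$$

formed from the current residuals. The empty product is 1. Each gene has at most $J=2q^\ell\sum_{j<\ell}\binom nj$ candidates, and they depend only on earlier genes.

```
Hidreg Algorithm
set θ_i = 0 for every gene i
repeat at most T times {
  draw m fresh arrays
  foreach gene i {
    ψ_i = candidate maximizing the empirical mean of <r_i, ψ − θ_i>
    flag i if this mean exceeds 2ε }
  if at most εn genes are flagged, stop
  for all flagged i simultaneously, set θ_i = (1−λ)θ_i + λψ_i }
return θ_1, ..., θ_n
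```

**Fig. 1.** The Hidreg algorithm. A candidate is frozen when it is added, so later changes to other genes do not alter it.

The output is a circuit with at most $nT$ updates. We take $m=O(B^2\varepsilon^{-2}\log(nJT))$. The running time is then polynomial in $n,J,B$ and $1/\varepsilon$. So is the cost when the empirical means are replaced by statistical queries.

**LEMMA 1.** *With probability at least $0.99$, the output satisfies $\mathcal L_i\le\log q$ for every $i$, and there is a set $G$ of at least $(1-\varepsilon)n$ genes with the following properties.*

*(i) For every nonempty $U\subseteq G$ with $|U|\le\ell$, and all levels $a_j$,*
$$\Big|\mathbb E\prod_{j\in U}r_j(a_j)\Big|\le\beta.$$

*(ii) For every $i\in G$ and every bounded random vector $F\in\mathbb R^q$ jointly distributed with $X$,*
$$\mathcal L_i\le\mathbb E\,\mathrm{loss}(F,X_i)+\mathbb E\langle r_i,F\rangle+3\varepsilon .$$

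*Proof.* Throughout the run $\|\theta_i\|_\infty\le B$, so $|\langle r_i,\psi-\theta_i\rangle|\le4B$. Each batch is independent of the current model. By Hoeffding's inequality and a union bound, with probability $0.99$ all empirical means are within $\varepsilon$ of their expectations. Assume this event.

By (1), updating a flagged gene lowers its loss by at least $\lambda\varepsilon-2\lambda^2B^2=\varepsilon^2/(8B^2)$, and changes no other gene's loss. Every loss starts at $\log q$ and is nonnegative. The stopping condition is therefore met within $T$ rounds.

Let $G$ consist of the genes not flagged in the last round. For $i\in G$ and every candidate $\psi$,

$$\mathbb E\langle r_i,\psi\rangle\le\mathbb E\langle r_i,\theta_i\rangle+3\varepsilon. \tag{3}$$

The lower bound in (1), with $v=-\theta_i$, gives $\langle r_i,\theta_i\rangle\le\log q$. Thus the right side of (3) is at most $B\beta$. Taking $i=\max U$ proves (i).

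Averaging (3) over $\psi$ and $-\psi$ gives $-\mathbb E\langle r_i,\theta_i\rangle\le3\varepsilon$. The lower bound in (1), with $v=F-\theta_i$, now gives (ii). ∎

### Performance bounds

**THEOREM 1.** *Let $d,q\ge2$ and $0<\varepsilon<1$. There is $C=(q^d/\varepsilon)^{O(1)}$ with the following property. Suppose that the integers $L$ and $1\le w\le\min(k,L)$ satisfy*

$$n\ \ge\ C\,L\,k^{dw/L}\,(k/w)^{d/2}. \tag{4}$$

*Then Hidreg, with $\ell=4L$ and suitable accuracy parameters, solves Problem 1 in time $(nq^d/\varepsilon)^{O(L)}$ from $(q^d/\varepsilon)^{O(L)}\log n$ arrays.*

*Moreover, with probability $0.99$, for every random $Z\in[q]^k$ jointly distributed with $X$ and all parent sets $S_i$ of size at most $d$, all but $\varepsilon n$ genes satisfy*

$$\mathcal L_i\le H(X_i\mid Z_{S_i})+\varepsilon. \tag{5}$$

Thus almost every gene is predicted nearly as well as if its hidden parents had been measured. If $P$ is itself a network with regulators $Z$, conditional independence turns (5) into

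$$\mathbb E\,\mathrm{KL}\big(P(X_i=\cdot\mid Z_{S_i})\,\big\|\,p(\theta_i)\big)\le\varepsilon.$$

In that case the model estimates the regulatory input that the gene receives in each array.

**THEOREM 2.** *Fix $d\ge2$ and $\delta>0$, and let $k\to\infty$.*

*(a) If $\delta\le d/4$ and $n=\lceil k^{d/2+\delta}\rceil$, Hidreg solves Problem 1 in time $n^{O(d/\delta)}$ from $O(\log n)$ arrays. Every SQ algorithm has cost $n^{\Omega(d/\delta)}$. The constants in both exponents are absolute.*

*(b) If $d\ge3$, $\delta<d/2-1$ and $n=\lceil k^{d/2-\delta}\rceil$, put $\rho=2\delta/(d-2)$. Hidreg solves Problem 1 in time $\exp(O(k^\rho\log^5k))$. Every SQ algorithm has cost $\exp(\Omega(k^\rho\log k))$.*

*The upper bounds hold for all fixed $q$ and $\varepsilon$. The lower bounds hold for $q=2$ and $\varepsilon=1/10$, even when $P$ is a $(k,d)$-network.*

## PREDICTIVE POWER OF THE LEARNED MODEL

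For a sign vector $\sigma$, write $\sigma^U=\prod_{i\in U}\sigma_i$. A random sign vector is *$(\ell,\beta)$-biased* if $|\mathbb E\sigma^U|\le\beta$ whenever $1\le|U|\le\ell$. It is *$\ell$-wise independent* if this holds with $\beta=0$.

We show that such a vector has little correlation with every state of the hidden regulators, whatever the wiring. The argument adapts spectral methods for refuting parity constraints, whose sources are described in the Discussion.

### Signed graphs

For a real symmetric matrix, let $\|M\|=(\operatorname{tr}M^{2L})^{1/2L}$ be its Schatten norm. We use Hölder's inequality for these norms. We also use the matrix Khintchine inequality (see Mackey *et al.*, 2014): for real symmetric $M_i$ and independent uniform signs $\sigma_i$,

$$\mathbb E\Big\|\sum_i\sigma_iM_i\Big\|^{2L}\le(2L)^L\operatorname{tr}\Big(\sum_iM_i^2\Big)^L. \tag{6}$$

**LEMMA 2.** *Let $\Gamma$ be a bipartite multigraph with $N$ vertices and $|\Gamma|$ edges. Label each edge $e$ by an ordered pair of distinct genes $(i(e),i'(e))$. Suppose that at each vertex, each gene is the first label of at most $s$ edges, where $s\ge1$. Let $0<\eta<1$, and let $\sigma$ be $(4L,\eta^{2L})$-biased. Then*

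$$\mathbb E\max_\alpha\sum_{e=vv'}\sigma_{i(e)}\sigma_{i'(e)}\alpha_v\alpha_{v'}\le2\eta|\Gamma|+\Delta N,\qquad \Delta=\big\lceil72Ls\eta^{-2}(3N)^{1/L}\big\rceil,$$

*where $\alpha$ ranges over assignments of signs to the vertices.*

*Proof.* We first show that every set of exactly $\Delta N$ edges supports a fixed probability distribution $\nu$ with

$$\mathbb E\max_\alpha\sum_{e=vv'}\nu(e)\,\sigma_{i(e)}\sigma_{i'(e)}\alpha_v\alpha_{v'}\le2\eta. \tag{7}$$

Keep only these edges, and split each vertex into as few copies as possible of degree at most $\Delta$. There are at most $N+2\Delta N/\Delta=3N$ copies, and each inherits the sign $\alpha_v$. Let $A_e$ be the symmetric adjacency matrix of the single edge $e$ in the split graph. Put

$$A=\sum_eA_e,\qquad A^\sigma=\sum_e\sigma_{i(e)}\sigma_{i'(e)}A_e,\qquad \nu(e)=\frac{\operatorname{tr}(A_eA^{2L-1})}{\operatorname{tr}A^{2L}}.$$

The numbers $\nu(e)$ are nonnegative and sum to 1. With $D=\operatorname{diag}(\alpha)$, the sum in (7) equals

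$$\frac{\operatorname{tr}(DA^\sigma DA^{2L-1})}{\operatorname{tr}A^{2L}}\le\frac{\|A^\sigma\|}{\|A\|},$$

by Hölder's inequality. Also $\|A\|\ge2\Delta/3$, since the largest eigenvalue is at least the average degree.

Suppose for the moment that $\sigma$ is uniform. Let $W$ be a uniformly random set of genes, and for $i\in W$ put

$$M_i=\sum_{e:\ i(e)=i,\ i'(e)\notin W}\sigma_{i'(e)}A_e .$$

The two labels of an edge are distinct, so $A^\sigma=4\,\mathbb E_W\sum_{i\in W}\sigma_iM_i$.

Each absolute row sum of $M_i$ is at most $s$. In a given row, these sums total at most $\Delta$ over all $i$. Hence the absolute row sums of $\sum_iM_i^2$, and therefore its eigenvalues, are at most $s\Delta$. Apply Jensen's inequality, condition on $W$ and the signs outside it, and use (6). This gives

$$\mathbb E\,\frac{\|A^\sigma\|^{2L}}{\|A\|^{2L}}\le\frac{4^{2L}(2L)^L\cdot3N(s\Delta)^L}{(2\Delta/3)^{2L}}=3N\Big(\frac{72Ls}{\Delta}\Big)^L\le\eta^{2L}.$$

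Expanding the trace writes $\|A^\sigma\|^{2L}/\|A\|^{2L}$ as a convex combination of monomials $\sigma^U$ with $|U|\le4L$. Passing from uniform signs to the given $\sigma$ therefore changes its mean by at most $\eta^{2L}$. By Jensen's inequality, $\mathbb E\|A^\sigma\|/\|A\|\le2\eta$. This proves (7).

Now give every edge of $\Gamma$ weight 1. While at least $\Delta N$ edges have positive weight, choose $\Delta N$ of them and subtract the largest multiple of their distribution $\nu$ that keeps all weights nonnegative. Each step exhausts an edge, so the process ends. The multiples total at most $|\Gamma|$, and the remaining weight is less than $\Delta N$. Applying (7) to each subtracted term proves the lemma. ∎

### From wiring diagrams to graphs

**LEMMA 3.** *Let $t\ge2$ and $1\le w\le\min(k,L)$ be integers, and let $0<\eta<1$. Consider a set of*

$$n\ \ge\ K:=10^3\,4^t\eta^{-4}L\,k^{tw/L}(k/w)^{t/2}$$

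*genes. Give each gene $i$ a tuple in $[k]^t$. For $y\in\{\pm1\}^k$, let $\chi_i(y)$ be the product of the entries of $y$ indexed by this tuple. If $\sigma$ is $(4L,\eta^{2L})$-biased, then*

$$\mathbb E\max_y\Big|\frac1n\sum_i\sigma_i\chi_i(y)\Big|\le4\sqrt\eta.$$

*Proof.* Put $\kappa=k/w\ge1$ and $c_u=\lceil\eta^{-1}\kappa^{(t/2-u)_+}\rceil$ for $1\le u\le t$.

*Clustering.* Go through the nonempty sets $I\subseteq[t]$ in order of decreasing size. As long as there are $c_{|I|}$ remaining genes whose tuples agree on $I$, remove them as a *cluster of type $I$*. By the order of removal:

(∗) For $I'\subseteq[t]\setminus I$, at most $c_{|I|+|I'|}$ genes in a cluster of type $I$ agree on $I'$ with any given gene.

The number of genes left over is less than $kc_1\le2\eta^{-1}w\kappa^{t/2}\le\eta n$.

Let $n_I$ count the genes in clusters of type $I$. Let $\Sigma_I(y)$ be the sum of $\sigma_i\sigma_{i'}\chi_i(y)\chi_{i'}(y)$ over ordered pairs of distinct genes sharing a cluster of type $I$. There are at most $\eta n$ clusters, so the Cauchy–Schwarz inequality gives

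$$\Big(\frac1n\sum_{i\text{ clustered}}\sigma_i\chi_i(y)\Big)^2\le\eta+\frac1n\sum_I\frac{\Sigma_I(y)}{c_{|I|}}. \tag{8}$$

*A graph for each type.* Fix $I$, and put $u=|I|$ and $h=t-u$. Split $[t]\setminus I$ into parts $I_1,I_2$ whose sizes differ by at most one. Since $u\ge1$,

$$|I_1|,\ |I_2|\ \ge\ (t-u-1)/2\ \ge\ t/2-u. \tag{9}$$

The *left word* of a pair $(i,i')$ consists of the entries of $i$'s tuple on $I_1$ and of $i'$'s tuple on $I_2$. The *right word* exchanges the roles of $i$ and $i'$.

On each side of the graph, the vertices are all $h\times w$ matrices over $[k]$, with rows indexed by $[t]\setminus I$. Thus $N=2k^{hw}$, also when $h=0$. For each pair $(i,i')$ in $\Sigma_I$, choose one cell in every row and fill the other cells arbitrarily. Writing the left word in the chosen cells gives a left vertex, and writing the right word there gives a right vertex. Join these by an edge labelled $(i,i')$. Taking all choices gives

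$$\mu=w^hk^{h(w-1)}=\tfrac12N\kappa^{-h}$$

edges per pair.

Let $\alpha_v$ be the product of $y_j$ over the entries $j$ of the matrix $v$. Along an edge labelled $(i,i')$ we have $\alpha_v\alpha_{v'}=\chi_i(y)\chi_{i'}(y)$. For these signs, the sum in Lemma 2 equals $\mu\Sigma_I(y)$.

*Bounding repeated labels.* Take a uniformly random edge labelled $(i,i')$, and let $v$ be its left endpoint. The number of edges at $v$ labelled $(i,i'')$ is a product over rows. Each factor counts the cells in that row which match the corresponding letter of the left word of $(i,i'')$.

The rows are independent. A row in $I_1$ has expected count at most 2. A row $j\in I_2$ has expected count at most $\kappa^{-1}$, plus 1 if $i''$ and $i'$ agree in coordinate $j$. Expand the product, sum over $i''$ and use (∗). The expected number of edges at $v$ with first label $i$ is at most

$$2^{|I_1|}\sum_{I'\subseteq I_2}c_{u+|I'|}\,\kappa^{-(|I_2|-|I'|)}\le2^h\cdot\frac2\eta\le\frac{2^t}\eta.$$

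Here we used $(t/2-u-|I'|)_+\le|I_2|-|I'|$, which follows from (9). The same bound holds at the right endpoint.

Put $s=2^t\eta^{-2}$. Delete every edge whose first label is the first label of more than $s$ edges at either endpoint. By Markov's inequality, this deletes at most a $2\eta$ fraction of the edges, of which there were at most $\mu n_Ic_u$. Bound each deleted term by 1, apply Lemma 2 to the rest, and divide by $\mu$:

$$\mathbb E\max_y\Sigma_I(y)\le4\eta n_Ic_u+2\Delta\kappa^h .$$

*Summing over types.* We have $\kappa^h/c_u\le\eta\kappa^{t/2}$ and $\Delta\le438\cdot2^t\eta^{-4}Lk^{tw/L}$. There are fewer than $2^t$ types, and $n\ge K$. Hence the expected maximum of (8) is at most $\eta+4\eta+\eta$. Adding back the leftover genes gives the bound $\sqrt{6\eta}+\eta\le4\sqrt\eta$. ∎

### Regulatory logic

An *input of order $t$ and weight $b$* is a function $f:\{\pm1\}^k\to\mathbb R^q$ of the form

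$$f(y)=\sum_{j\in[k]^t}c_j\,y_{j_1}\cdots y_{j_t},\qquad c_j\in\mathbb R^q,\quad\sum_j\|c_j\|_1\le b .$$

Terms of lower order can be included by holding one sign equal to 1.

**PROPOSITION 1.** *Let $b\ge1$ and $\eta=(\varepsilon/4b)^2$, and let $t,w,L,K$ be as in Lemma 3. Run Hidreg with $\ell=4L$ and $\beta=\eta^{2L}$. On the event of Lemma 1, the following holds for every random $Y\in\{\pm1\}^k$ jointly distributed with $X$, and all inputs $f_i$ of order $t$ and weight $b$. All but $\varepsilon n+K$ genes satisfy*

$$\mathcal L_i\le\mathbb E\,\mathrm{loss}(f_i(Y),X_i)+4\varepsilon.$$

*Proof.* Let $\mathcal A$ be the set of genes in $G$ that violate this bound. By Lemma 1(ii), each $i\in\mathcal A$ has $\mathbb E\langle r_i,f_i(Y)\rangle>\varepsilon$. Since $f_i$ has weight $b$, there are a level $a_i$, a monomial $\chi_i$ and a sign $\varsigma_i$ with

$$\mathbb E[\varsigma_ir_i(a_i)\chi_i(Y)]>\varepsilon/b=4\sqrt\eta .$$

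Given $(X,Y)$, draw independent signs $\sigma_i$ with means $\varsigma_ir_i(a_i)$, for $i\in\mathcal A$. By Lemma 1(i), $\sigma$ is $(4L,\eta^{2L})$-biased. Yet $\mathbb E[\sigma_i\chi_i(Y)]>4\sqrt\eta$ for every $i\in\mathcal A$. Lemma 3 therefore forces $|\mathcal A|<K$. ∎

The proposition places no bound on indegree. For example, if regulators interact only in pairs and the weight is bounded, then $O(k^{1+\delta})$ genes suffice for polynomial time at fixed accuracy.

*Proof of Theorem 1.* Put $\varepsilon'=\varepsilon/(6+2\log q)$. Encode $Z$ by the $qk+1$ signs $Y_0=1$ and $Y_{j,a}=2\cdot1[Z_j=a]-1$. Then

$$1[Z_{S_i}=z]=\prod_{j\in S_i}\frac{Y_0+Y_{j,z_j}}2.$$

After padding with $Y_0$, this is a convex combination of monomials of order $d$.

Let $f_i$ be the coordinatewise logarithm of $(1-\varepsilon')P(X_i=\cdot\mid Z_{S_i})+\varepsilon'/q$. Expanding over the values of $Z_{S_i}$ shows that $f_i$ is an input of order $d$ and weight $b=q^{d+1}\log(q/\varepsilon')$. Its expected loss is at most $H(X_i\mid Z_{S_i})+2\varepsilon'$.

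Apply Proposition 1 with accuracy $\varepsilon'$ and $qk+1\le2qk$ signs. The algorithm's parameters do not depend on $Z$ or the $S_i$. Since $w\le L$, condition (4) with a suitable $C=(q^d/\varepsilon)^{O(1)}$ gives $K\le\varepsilon'n$. So all but $2\varepsilon'n$ genes have $\mathcal L_i\le H(X_i\mid Z_{S_i})+6\varepsilon'$, which proves (5). The other genes have loss at most $\log q$. Hence

$$\sum_i\mathcal L_i\le\sum_iH(X_i\mid Z_{S_i})+\varepsilon n. \tag{10}$$

Now let $Q$ be any $(k,d)$-network, and define $Z=Z(X)$ as a maximizer of $\prod_iQ_i(X_i\mid z_{S_i})$. A mixture is at most its largest component, so

$$\mathbb E[-\log Q(X)]\ge\sum_i\mathbb E[-\log Q_i(X_i\mid Z_{S_i})]\ge\sum_iH(X_i\mid Z_{S_i}).$$

Combining this with (10) and subtracting $H(X)$ gives (2). The time and sample bounds follow from $B=(q^d/\varepsilon)^{O(L)}$ and $J=(nq)^{O(L)}$. ∎

## LIMITS ON LEARNING

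### Hiding a distribution from statistical queries

Let $\sigma$ be a random vector in $\{\pm1\}^n$. For a permutation $\pi$ and a sign vector $\varsigma$, let $P_{\pi,\varsigma}$ be the law of

$$X_i=\varsigma_i\,\sigma_{\pi(i)}\,\xi_i,$$

where the $\xi_i$ are independent signs of mean $1/2$, independent of $\sigma$.

**LEMMA 4.** *Let $\sigma$ be $g$-wise independent, with $g$ even and $2\le g\le n$. Let $0<\zeta<\log2$ satisfy $e^{-\zeta n/2}\le\zeta/6$. Suppose that, on every $P_{\pi,\varsigma}$, an SQ algorithm outputs with probability at least $2/3$ a distribution with $\mathcal L(\widehat Q)\le\log2-\zeta$. Then its cost is at least $\frac13(n/g)^{g/2}$.*

*Proof.* Let $a_j$ be the average of $(\mathbb E\sigma^U)^2$ over sets of size $j$. Thus $a_j=0$ for $1\le j\le g$.

Let $\omega$ be the coordinatewise product of two independent copies of $\sigma$, and let $\bar\omega$ be the mean of its entries. The vector $\omega$ is $g$-wise independent, and $\mathbb E\omega^U=(\mathbb E\sigma^U)^2\ge0$ for all $U$. A sequence of $j\le n$ uniform indices has no repetition with probability at least $(n!)^{j/n}/n^j\ge e^{-j}$. Expanding $\bar\omega^j$ and discarding the terms with repetitions gives, for $j>g$,

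$$e^{-j}a_j\le\mathbb E\bar\omega^j\le\mathbb E\bar\omega^g\le(g/n)^{g/2}.$$

Choose $\pi$ and $\varsigma$ uniformly. For a query $\phi$ with Fourier coefficients $\hat\phi(U)$, orthogonality of the monomials $\varsigma^U$ and Parseval's identity give

$$\mathbb E_{\pi,\varsigma}\big(\mathbb E_{P_{\pi,\varsigma}}\phi-\hat\phi(\emptyset)\big)^2=\sum_{U\ne\emptyset}\hat\phi(U)^2\,4^{-|U|}a_{|U|}\le(g/n)^{g/2}.$$

Fix the algorithm's random choices, and consider the run in which every query $\phi$ is answered by $\hat\phi(\emptyset)$. By Chebyshev's inequality and a union bound, all these answers are valid except with probability at most $\mathrm{cost}\cdot(g/n)^{g/2}$. The output $\widehat Q$ of this run does not depend on $(\pi,\varsigma)$.

Let $\mathcal T=\{x:\widehat Q(x)\ge2^{-n}e^{\zeta n/2}\}$. The average of $P_{\pi,\varsigma}$ over $\varsigma$ is uniform, so $\mathbb E\,P_{\pi,\varsigma}(\mathcal T)\le e^{-\zeta n/2}$. On the other hand, if $\mathcal L(\widehat Q)\le\log2-\zeta$, then Markov's inequality for $-\log\widehat Q(X)$ gives $P_{\pi,\varsigma}(\mathcal T)\ge\zeta/2$. This has probability at most $(2/\zeta)e^{-\zeta n/2}\le1/3$. Hence $2/3\le1/3+\mathrm{cost}\cdot(g/n)^{g/2}$. ∎

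### The threshold

*Proof of Theorem 2.* The upper bounds follow from Theorem 1. In case (a), take $w=1$ and $L=\lceil2d/\delta\rceil$. The right side of (4) is then $O(k^{d/2+\delta/2})$. The same choice works for any fixed $\delta>0$ and all sufficiently large $n\ge k^{d/2+\delta}$. In case (b), take $w=\lceil k^\rho\log^3k\rceil$ and $L=\lceil dw\log k\rceil$. For large $k$ we have $w\le k$, because $\rho<1$, and the right side of (4) is $O(k^{d/2-\delta}/\sqrt{\log k})$.

For the lower bounds we use the standard random construction of sparse parity checks (compare Lefmann *et al.*, 1997). Form $d$ groups of $k_0=\lfloor k/d\rfloor$ regulators, whose states are independent uniform signs. Give each gene one random parent in each group, and let $\sigma_i$ be the product of its parents' states.

A nonempty set of genes is an *even cover* if every regulator is a parent of an even number of them. A wiring without even covers of size at most $g$ makes $\sigma$ $g$-wise independent. A set of odd size is never an even cover. By counting pairings in each group, a given set of even size $j$ is one with probability at most $(j/k_0)^{dj/2}$.

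In case (a), let $g$ be the largest even integer at most $d/(2\delta)$, so that $g\ge\max(2,d/(4\delta))$. Among $2n$ random genes, the expected number of even covers of size at most $g$ is $O(k^{\delta g})=O(k^{d/2})=o(n)$. Fix a wiring with at most $n$ such covers, delete a gene from each, and keep $n$ genes.

In case (b), let $g$ be the largest even integer with $e\,n\,g^{d/2-1}k_0^{-d/2}\le1/2$. Then $g=\Theta(k^\rho)$. The expected number of even covers of size at most $g$ is at most

$$\sum_{2\le j\le g}\Big(\frac{en}j\Big)^j\Big(\frac j{k_0}\Big)^{dj/2}\le\sum_{j\ge2}2^{-j}<1,$$

so some wiring has none.

In both cases every $P_{\pi,\varsigma}$ is a $(k,d)$-network. Each noise sign has entropy below $0.563$, and $k=o(n)$, so $H(X)\le0.57n$ for large $k$. A solution with $\varepsilon=1/10$ must therefore have $\mathcal L(\widehat Q)\le0.67<\log2-0.02$. Lemma 4 gives cost at least $\frac13(n/g)^{g/2}$, which yields both bounds. ∎

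## OTHER FAMILIES OF HIDDEN MODELS

Hidreg never uses the form of the hidden model, and its analysis extends beyond bounded indegree. In this section genes take values $\pm1$. A real number $u$ stands for the prediction $(u,-u)$, whose loss at $x$ is $\log(2\cosh u)-ux$.

Let $\mathcal F\subseteq[-1,1]^n$ be a finite nonempty set, with one vector of inputs for each hidden state. For $b>0$, put

$$\mathrm{OPT}(b\mathcal F)=\mathbb E\min_{f\in\mathcal F}\frac1n\sum_i\mathrm{loss}(bf_i,X_i).$$

This is at most the loss per gene of any mixture of the corresponding product distributions. The uniform mixture attains it to within $n^{-1}\log|\mathcal F|$.

**DEFINITION 1.** *The $\ell$-wise Rademacher complexity of $\mathcal F$ is*

$$R_\ell(\mathcal F)=\max_\sigma\ \mathbb E\max_{f\in\mathcal F}\frac1n\sum_i\sigma_if_i,$$

*where the outer maximum is over $\ell$-wise independent sign vectors.*

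**THEOREM 3.** *Let $\ell$ be even, with $2\le\ell\le n/2$, and let $0<\varepsilon<1$.*

*(a) With time and SQ cost $(n/\ell)^{O(\ell)}\varepsilon^{-O(1)}$, Hidreg finds, with probability $0.99$, a model such that for all $\mathcal F$ and $b$,*

$$\mathcal L(\widehat Q)\le\mathrm{OPT}(b\mathcal F)+2bR_\ell(\mathcal F)+4(1+b)\varepsilon .$$

*(b) Let $R_\ell(\mathcal F)\ge\gamma>0$, and let $n$ be sufficiently large in terms of $\gamma$. Suppose that, on every $P$, an SQ algorithm achieves with probability at least $2/3$*

$$\mathcal L(\widehat Q)\le\mathrm{OPT}(\tfrac\gamma2\mathcal F')+\gamma^2/16$$

*for all $\mathcal F'$ obtained from $\mathcal F$ by permuting and negating coordinates. Then its cost is at least $\frac13(n/\ell)^{\ell/2}$.*

*Proof.* (a) Take $\beta=\varepsilon(\ell/en)^\ell$, which gives the stated time and cost. Given $X$, draw independent signs $\sigma_i$ with mean $r_i(+1)$ for $i\in G$ and mean 0 otherwise. By Lemma 1(i), $\sigma$ is $(\ell,\beta)$-biased.

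Let $\Phi(\sigma)=\max_{f\in\mathcal F}\frac1n\sum_i\sigma_if_i\in[-1,1]$. Apply Lemma 1(ii) to the minimizer in $\mathrm{OPT}(b\mathcal F)$, noting that $\langle r_i,(u,-u)\rangle=2u\,r_i(+1)$. Genes outside $G$ have loss at most $\log2$. We obtain

$$\mathcal L(\widehat Q)\le\mathrm{OPT}(b\mathcal F)+2b\,\mathbb E\Phi(\sigma)+4\varepsilon.$$

We remove the biases as in Alon *et al.* (2003). For each $U$ with $1\le|U|\le\ell$, add to the law of $\sigma$ a mass $|\mathbb E\sigma^U|$, spread uniformly over the vectors on which $\sigma^U$ has the opposite sign to its mean. This cancels the Fourier coefficient at $U$ and changes no other nonconstant coefficient. The added mass totals at most $\beta(en/\ell)^\ell=\varepsilon$, and the normalized law is $\ell$-wise independent. Hence $\mathbb E\Phi(\sigma)\le R_\ell(\mathcal F)+2\varepsilon$, which proves (a).

(b) Let $\sigma$ attain $R_\ell(\mathcal F)$, and let $f=f(\sigma)$ attain the inner maximum. Under $P_{\pi,\varsigma}$, use the predictions $u_i=\frac\gamma2\varsigma_if_{\pi(i)}$. Since $\log\cosh u\le u^2/2$, the corresponding family $\mathcal F'$ has

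$$\mathrm{OPT}(\tfrac\gamma2\mathcal F')\le\log2+\gamma^2/8-\gamma^2/4=\log2-\gamma^2/8.$$

Now apply Lemma 4 with $g=\ell$ and $\zeta=\gamma^2/16$. ∎

For example, suppose that $\mathcal F$ lies in a subspace of dimension $k$, with orthogonal projection $\Pi$. Pairwise independence gives $\mathbb E\|\Pi\sigma\|_2^2=k$, so $R_2(\mathcal F)\le\sqrt{k/n}$. Pairs of residuals therefore suffice to compete with bounded linear factor models when $n\gg k$.

## DISCUSSION

A small regulator set was introduced in Minreg to make the search fast and statistically stable. Our results show that the same assumption makes prediction tractable even when the regulators are unmeasured and their logic is arbitrary. For fixed accuracy and alphabet, $k^{d/2+\delta}$ genes suffice, and the exponent $d/2$ cannot be lowered for SQ algorithms.

Earlier work on latent networks seeks stronger conclusions under stronger assumptions. It treats noisy-OR networks with suitable weights (Arora *et al.*, 2017), Boltzmann machines with sparse latent variables (Bresler and Buhai, 2020), and identifiable graphs given a mixture oracle (Kivva *et al.*, 2021). General methods for product mixtures (Feldman *et al.*, 2008) would face $q^k$ components here. Conditioning on $O(k/\varepsilon)$ random genes, as in Montanari (2008), gives our notion of accuracy for correctly specified networks, but uses tables of size exponential in $k$. To our knowledge, Theorem 1 is the first polynomial guarantee that allows unknown wiring, arbitrary logic, arbitrary dependence among regulators and arbitrary data.

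Our proof joins two existing lines of work. The first is the refutation of parity constraints. In Lemma 3, the pairing of genes, the clustering, the lifted graph and the deletion of edges follow Abascal *et al.* (2021), Guruswami *et al.* (2022) and especially Hsieh *et al.* (2023). Korten *et al.* (2025) and Guruswami *et al.* (2025) extended such bounds to signs with limited independence. Kothari and Lin (2026) obtained refutations of constant degree above the same density. We proved the version we need because it allows both $\ell$ and $\beta$ to be constant, which gives the logarithmic sample size. The exponent $d/2$ is that of the hypergraph Moore bound (Naor and Verstraëte, 2008; Bandeira *et al.*, 2026; Schmidhuber and Hastings, 2026). Refutation algorithms are given the wiring, whereas here it appears only in the analysis.

The second line turns tests into predictors. Our update is a step of the method of Frank and Wolfe (1956). Lemma 1(ii) is an indistinguishability argument of the kind used by Gopalan *et al.* (2023), and Alvarez-Melis *et al.* (2022) use distinguishers to improve sequential models. Vadhan (2017) and Kothari and Livni (2018) relate refutation to supervised learning. Theorem 3 gives a counterpart for unsupervised learning with an unknown hidden model.

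Several questions remain. Our error is measured per gene, so it does not imply closeness in total variation. The constants are far too large for a guarantee on a yeast compendium, and we report no experiments. The lower bounds cover SQ algorithms only. Finally, Hidreg does not name the regulators or their targets, which are not identifiable in this generality. It would be useful to know when the estimated regulatory inputs can be factored efficiently into a wiring diagram.

## REFERENCES

Abascal,J., Guruswami,V. and Kothari,P.K. (2021) Strongly refuting all semi-random Boolean CSPs. *SODA*. arXiv:2009.08032.

Alon,N., Goldreich,O. and Mansour,Y. (2003) Almost k-wise independence versus k-wise independence. *Inform. Process. Lett.*, **88**, 107–110.

Alvarez-Melis,D., Garg,V. and Kalai,A. (2022) Are GANs overkill for NLP? *NeurIPS*.

Arora,S., Ge,R., Ma,T. and Risteski,A. (2017) Provable learning of noisy-OR networks. *STOC*.

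Bandeira,A.S., Kunisky,D., Nizić-Nikolac,P., Pesenti,L. and Wang,R. (2026) The hypergraph Moore bound. arXiv:2607.14068.

Bresler,G. and Buhai,R.-D. (2020) Learning restricted Boltzmann machines with sparse latent variables. *NeurIPS*. arXiv:2006.04166.

Feldman,J., O'Donnell,R. and Servedio,R.A. (2008) Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, **37**, 1536–1564.

Frank,M. and Wolfe,P. (1956) An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, **3**, 95–110.

Gopalan,P., Hu,L., Kim,M.P., Reingold,O. and Wieder,U. (2023) Loss minimization through the lens of outcome indistinguishability. *ITCS*.

Guruswami,V., Kothari,P.K. and Manohar,P. (2022) Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *STOC*. arXiv:2109.04415.

Guruswami,V., Lyu,X. and Yuan,W. (2025) Cell-probe lower bounds via semi-random CSP refutation: simplified and the odd-locality case. Preprint.

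Hsieh,J.-T., Kothari,P.K. and Mohanty,S. (2023) A simple and sharper proof of the hypergraph Moore bound. *SODA*. arXiv:2207.10850.

Kearns,M. (1998) Efficient noise-tolerant learning from statistical queries. *J. ACM*, **45**, 983–1006.

Kivva,B., Rajendran,G., Ravikumar,P. and Aragam,B. (2021) Learning latent causal graphs via mixture oracles. *NeurIPS*. arXiv:2106.15563.

Korten,O., Pitassi,T. and Impagliazzo,R. (2025) Stronger cell probe lower bounds via local PRGs. *FOCS*.

Kothari,P.K. and Lin,A.D. (2026) An approximate Cauchy–Schwarz inequality and improved bounds for Sherali–Adams refutation of semirandom CSPs. arXiv:2608.18048.

Kothari,P.K. and Livni,R. (2018) Improper learning by refuting. *ITCS*.

Lefmann,H., Pudlák,P. and Savický,P. (1997) On sparse parity check matrices. *Des. Codes Cryptogr.*, **12**, 107–130.

Mackey,L., Jordan,M.I., Chen,R.Y., Farrell,B. and Tropp,J.A. (2014) Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.*, **42**, 906–945.

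Montanari,A. (2008) Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, **19**, 385–403.

Naor,A. and Verstraëte,J. (2008) Parity check matrices and product representations of squares. *Combinatorica*, **28**, 163–185.

Pe'er,D., Regev,A. and Tanay,A. (2002) Minreg: inferring an active regulator set. *Bioinformatics*, **18** (Suppl. 1), S258–S267.

Schmidhuber,A. and Hastings,M.B. (2026) A spectral proof of the hypergraph Moore bound. arXiv:2607.26028.

Vadhan,S. (2017) On learning vs. refutation. *COLT*.
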